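# A Sharp Receptive-Field Law for Duhamel Neural Operators with Long Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The Duhamel Neural Operator of Ju et al. advances a phase field by an exact linear step plus a filtered, learned force. Longer frames would make it faster, and an exact force exists for every frame length $\theta$. We determine how far that force has to see. We consider lattice Ginzburg–Landau models whose linear part is symmetric, has an exponentially decaying kernel, and has a growing band with a nondegenerate edge of slope $\sigma$. As $\theta\to\infty$ on large films, the critical receptive radius is $(\sigma/\pi)\,\theta\log\theta$. Below it by any constant factor, every local force has a worst-case one-step error of order one, whatever its size or weights. Above it by any constant factor, an explicit force has vanishing error. A surrogate without the filter needs only radius $O(\theta)$. For scalar fields and pointwise forces we also find an exact limit at finite $\theta$. Linearly stable settled states are possible for frames shorter than two growth times, and impossible on large films for longer ones.

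## 1 Introduction

A next-step surrogate pays for one network evaluation per frame, so the direct way to speed it up is to lengthen the frame. The Duhamel Neural Operator (Duhamel-NO) of Ju et al. [2026] seems well suited to this. Its step is

$$G(v)=e^{\theta L}v+\theta\varphi_1(\theta L)\,H(v),\qquad \varphi_1(z)=\frac{e^z-1}{z},\tag{1}$$

where $L$ is the linear part of the time-dependent Ginzburg–Landau (TDGL) equation and $H$ is a learned force. Ju et al. observe that $\varphi_1$ has no real zeros, so some force reproduces the true frame at any $\theta$. They also show that the step escapes the first-frame truncation cap of Fourier neural operators (FNOs).

We show that the step has a different limit, caused by the growing band of $L$. The filter amplifies the force exponentially on that band, so the force must be very small there. A force with a short receptive field is then also very small at the edge of the band, where the true nonlinearity has to act. The surrogate acquires approximate conservation laws that the physics does not have.

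**Our contributions.** The assumptions are those of Section 2. The first three results concern long frames, and all lower bounds concern large films.

- A bounded step whose force has radius a constant factor below $\rho_*=(\sigma/\pi)\theta\log\theta$ almost conserves modes at the band edge, up to a drift that does not depend on the input (Theorem 1).
- The radius $\rho_*$ is the threshold for worst-case approximation of the nonlinear frame map, including the constant $\sigma/\pi$ (Theorem 2).
- Below the threshold, spectral layers of fixed size cannot make the step contract appreciably at any state (Theorem 3).
- For scalar fields and pointwise forces, linear stability ends at exactly two growth times per frame (Theorem 4).

**Related work.** Classical stability analyses of exponential integrators fix the force and study a scalar test equation [Beylkin et al., 1998, Cox and Matthews, 2002]. Here the force is free, so a lower bound must cover all forces. Decay estimates for $1/\varphi_1$ of a matrix are known [Boito et al., 2022], but plain truncation based on such estimates asks for a radius of order $\theta^2$ in our setting. We know of no earlier lower bound on the receptive field of the force. Section A credits the tools we use.

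## 2 Problem Setup

A field $v$ assigns $Z$ real numbers, one per depth layer, to each site of $(\mathbb Z/n\mathbb Z)^d$. There are $N=n^d$ sites, and distances are Euclidean distances on the torus. The field obeys

$$\partial_t v=Lv+\mathcal N(v).\tag{2}$$

The nonlinearity acts on each entry. It is an odd polynomial with $\mathcal N'(0)=0$ and negative leading coefficient, such as $-(1-r)v^3-rv^5$ with $r\ge0$. We write $S$ for the time-$\theta$ map of (2).

**The linear part.** We make two assumptions.

1. $L$ is convolution with the periodization of a fixed real kernel $\ell:\mathbb Z^d\to\mathbb R^{Z\times Z}$. The kernel decays exponentially and satisfies $\ell(-x)=\ell(x)^\top$. So the symbol $L(k)=\sum_x\ell(x)e^{-ik\cdot x}$ is Hermitian for real $k$ and holomorphic for small $\operatorname{Im}k$.
2. Call a real $k$ *neutral* if $L(k)$ is singular. Neutral wavevectors exist, and at each of them the eigenvalue $0$ is simple. If $\lambda(k)$ is the local eigenvalue branch through $0$, the *edge slope* $\sigma=\max_{k\text{ neutral}}|\nabla\lambda(k)|$ is positive.

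These assumptions allow nonlocal terms that couple the layers, as a screened depolarization field does. The simplest example is lattice Allen–Cahn, with $L=1+\mu^2\Delta$, the nearest-neighbour Laplacian, and $4d\mu^2>1$. There $\sigma=\sqrt{4\mu^2-1/d}$. We set

$$\rho_*=\frac{\sigma}{\pi}\,\theta\log\theta .$$

**Edge modes.** Fix a neutral $k_0$ with $|\nabla\lambda(k_0)|=\sigma$. An *edge mode* is a unit plane wave

$$f_k(x)=N^{-1/2}e^{ik\cdot x}e(k),\qquad k\in\tfrac{2\pi}{n}\mathbb Z^d,\quad |k-k_0|\le1/\theta,$$

where $e(k)$ is a unit eigenvector for $\lambda(k)$. For large $\theta$ and $n\ge\theta^2$ there are at least $cN/\theta^d$ edge modes. The amplitude of $v$ on one of them is $A_k(v)=N^{-1/2}\langle f_k,v\rangle$.

**Forces.** A force has *radius* $\rho$ if $H(v)(x)$ depends only on $x$ and on the values of $v$ within distance $\rho$ of $x$. It need not be continuous or translation-equivariant. This includes every convolutional network with that receptive field and any positional channels.

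**Metrics.** Let $\|v\|$ be the Euclidean norm and $\operatorname{rms}(v)=\|v\|/\sqrt N$. For $v\ne0$, the one-step error is

$$\operatorname{err}(v)=\frac{\|G(v)-S(v)\|}{\|v\|+\|S(v)\|}.$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the meaning of "$\theta$ large" depend only on $\ell$, $\mathcal N$ and the fixed exponents $a,\kappa$ below. They never depend on $n$ or on the force.

## 3 Method

Write $\phi(z)=(e^{\theta z}-1)/z$ and $\Phi=\phi(L)$. Since $e^{\theta L}=I+\Phi L$, the step is

$$G(v)=v+\Phi\big(Lv+H(v)\big).\tag{3}$$

Both bounds come from the complex zeros $2\pi ij/\theta$, $j\neq0$, of $\phi$. All proofs are in Section B.

### 3.1 The zeros freeze the band edge

Change the input at one site. By (3), the Fourier transform of the change in $G(v)-v$, taken along the branch $\lambda$, vanishes at about $\theta$ complex wavevectors near $k_0$. The $j$-th zero lies at height about $2\pi j/(\sigma\theta)$ and uses up $\sigma\theta/(\pi j)$ of the receptive radius. The harmonic sum of these costs is about $\rho_*$. The next statement makes this precise.

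**Proposition 1 (local sources do not excite edge modes).** Let $0\le a<1$, let $\theta$ be large and let $n\ge\theta^2$. Let $X$ be a set of sites at mutual distance at least $\lfloor\theta^2\rfloor$. Let $b,w$ be complex fields, with $b$ supported on $X$ and $w$ supported within distance $a\rho_*$ of $X$. Then $u=\Phi(Lb+w)$ satisfies, for every edge mode,

$$|\langle f_k,u\rangle|\le e^{-c\theta^{1-a}}\big(\|u\|+\|b\|\big).$$

### 3.2 Cancelling the zeros

The exact force contains $\Phi^{-1}$, whose kernel decays at a rate of order $1/\theta$. If that kernel is cut off, the error is multiplied by $\|\Phi\|\ge e^{c\theta}$. This is why the direct estimate asks for radius $\theta^2$. We instead multiply $1/\phi$ by a function that cancels its nearby poles and is close to $1$ on the real line.

**Proposition 2 (a local inverse of the filter).** Let $a>1$ and $0<\kappa<2(a-1)$. For large $\theta$ there is a real convolution $Q$ of radius at most $a\rho_*$ such that $\|I-\Phi Q\|\le\theta^{-\kappa}$ for every $n$.

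### 3.3 The true frame map

The true dynamics obey two standard estimates. Let $S_\rho(v)(x)$ be the value at $x$ of $S$ applied to $v$ after the entries farther than $\rho$ from $x$ have been set to zero.

**Proposition 3 (boundedness and finite speed).** There is a constant $A_0$ such that, for all $\theta\ge1$, all $n$ and all $v$,

$$\max_x|S(v)(x)|\le A_0,\qquad \|S_\rho(v)-S(v)\|\le e^{C\theta-c\rho}\|v\|.$$

So a surrogate that outputs the next frame directly can reach error $e^{-\theta}$ with radius $O(\theta)$.

## 4 Results

**Conservation laws.** A *product set* of fields is one defined by a separate constraint $v(x)\in\mathcal V_x$ at each site. An example is the set of all fields with entries in $[-2,2]$.

**Theorem 1 (spurious conservation).** Let $0\le a<1$, let $\theta$ be large and let $n\ge\theta^2$. Suppose that on a product set $\mathcal V$ the force has radius at most $a\rho_*$, and that $\operatorname{rms}(v)\le M$ and $\operatorname{rms}(G(v))\le M$ there. Then for every edge mode and all $v,v'\in\mathcal V$,

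$$\big|A_k(G(v)-v)-A_k(G(v')-v')\big|\le Me^{-c\theta^{1-a}}.$$

Suppose $G$ has a fixed point in $\mathcal V$, for instance the zero field. Then $T$ frames of any rollout that stays in $\mathcal V$ change $A_k$ by at most $TMe^{-c\theta^{1-a}}$.

**The threshold.** The true flow has no such conservation law. This gives the lower half of our main result.

**Theorem 2 (the receptive-field law).**

(a) Let $0\le a<1$, let $\theta$ be large and let $n\ge\theta^2$. For every force of radius at most $a\rho_*$, some nonzero field with $\max_x|v(x)|\le3A_0$ has $\operatorname{err}(v)\ge1/5$. This remains true if the force also receives $\operatorname{rms}(v)$.

(b) Let $a>1$, let $0<\kappa<2(a-1)$ and let $\theta$ be large. For every $n$, there is a translation-equivariant force of radius at most $a\rho_*$ with $\operatorname{err}(v)\le\theta^{-\kappa}$ for all $v\ne0$.

Thus, on large films, the longest frame at which a force of radius $\rho$ can have worst-case error below $1/5$ is

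$$\theta=(1+o(1))\,\frac{\pi\rho}{\sigma\log\rho}\qquad(\rho\to\infty).$$

The failure does not require large inputs. For lattice Allen–Cahn it occurs within any fixed distance of the poled state (Section B.5).

**Spectral layers.** An FNO is not local, but its nonlocal part has low rank. By the chain rule, its Jacobian at any state is a pointwise matrix plus a matrix of rank at most width × depth × number of retained wavevectors. Normalizing by $\operatorname{rms}(v)$ adds one to the rank. We therefore allow force Jacobians $D+K$, where $D$ is local and $K$ has rank at most $R$. Neither has to be symmetric or bounded.

**Theorem 3 (low rank does not restore damping).** Let $0\le a<1$ and let $\theta$ be large. For $j=1,\dots,T$, let

$$J_j=e^{\theta L}+\Phi(D_j+K_j),$$

where $D_j$ has radius at most $a\rho_*$ and $\operatorname{rank}K_j\le R$. Let $M\ge1$ bound all the norms $\|J_j\|$ and $\|J_j\cdots J_1\|$. If $N\ge T(R+1)\theta^{4d}$, then

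$$\|J_T\cdots J_1\|\ge1-T^2M^2\sqrt{R+1}\;e^{-c\theta^{1-a}}.$$

So along any rollout on a large film, some perturbation is either strongly amplified or left undamped for a long time. At a linearly stable equilibrium, the true map damps every perturbation exponentially in $\theta$.

**Two growth times.** For scalar fields and pointwise forces there is an exact limit at finite $\theta$. Let $\lambda_{\max}=\max_kL(k)$, so that $1/\lambda_{\max}$ is the growth time.

**Theorem 4 (the frame limit for pointwise forces).** Let $Z=1$.

(a) If $\theta\lambda_{\max}>2$, there are $g>1$, $c>0$ and $n_0$, depending only on $\ell$ and $\theta$, with the following property. For $n\ge n_0$, every $J=e^{\theta L}+\Phi(D+K)$ with $D$ real diagonal and $\operatorname{rank}K\le R$ satisfies

$$\|J^j\|\ge cg^j\qquad\text{whenever } jR<cN.$$

In particular, no differentiable pointwise force gives the step a linearly stable fixed point.

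(b) Let $\theta\lambda_{\max}<2$, and take finitely many equilibria of (2) that vanish at no site. Some pointwise polynomial force with $H(0)=H'(0)=0$ makes all of them asymptotically stable fixed points.

Part (a) applies to fixed points of any shape, including those with domain walls. With $R\ge1$ it shows that every fixed point amplifies some perturbation by a factor exponential in $N/R$.

**A way around the stability limit.** The obstruction needs a filter that is fixed. Let $\zeta(v)$ be the larger of $0$ and the maximum of $-\mathcal N'$ over the entries of $v$, and consider

$$\widetilde G(v)=v+\phi\big(L-\zeta(v)\big)\big(Lv+\mathcal N(v)\big).$$

For every $\theta$ and $Z$, this step has Jacobian $e^{\theta L}$ at zero. Its fixed points are exactly the equilibria of (2), and the linearly stable ones remain stable (Section B.8). This is a state-dependent form of the usual stabilizing shift [Du et al., 2021]. We make no claim about its accuracy between equilibria.

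## 5 Conclusion

Integrating a growing band exactly has a price. Under our assumptions, a local force for a long Duhamel step must see a distance $(\sigma/\pi+o(1))\,\theta\log\theta$, although the dynamics themselves reach only $O(\theta)$. This distance is also enough. For scalar fields, a pointwise force cannot stably hold a settled state on a large film once the frame exceeds two growth times.

## References

- C. Ainslie, P. Hassanzadeh, M. W. Mahoney, and A. Chattopadhyay. Eigenanalysis framework for autoregressive neural emulators of multi-scale chaotic dynamics, 2026. arXiv:2608.16084.
- M. Benzi and G. H. Golub. Bounds for the entries of matrix functions with applications to preconditioning. *BIT*, 39:417–438, 1999.
- G. Beylkin, J. M. Keiser, and L. Vozovoi. A new class of time discretization schemes for the solution of nonlinear PDEs. *Journal of Computational Physics*, 147:362–387, 1998.
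- P. Boito, Y. Eidelman, and L. Gemignani. Computing the reciprocal of a φ-function by rational approximation. *Advances in Computational Mathematics*, 48, 2022.
- S. M. Cox and P. C. Matthews. Exponential time differencing for stiff systems. *Journal of Computational Physics*, 176:430–455, 2002.
- Q. Du, L. Ju, X. Li, and Z. Qiao. Maximum bound principles for a class of semilinear parabolic equations and exponential time-differencing schemes. *SIAM Review*, 63:317–359, 2021.
- J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Transactions on Automatic Control*, 30:555–565, 1985.
- J. S. Geronimo and K. M. Case. Scattering theory and polynomials orthogonal on the unit circle. *Journal of Mathematical Physics*, 20:299–310, 1979.
- J. Huang, Y. Qian, and T. Zhou. PI-DOSnet: A physics-informed deep operator-splitting network for evolution partial differential equations, 2026. arXiv:2606.22514.
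- K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constructive Approximation*, 6:1–20, 1990.
- M. Ju, Y. Tang, K. Wang, and H. Sha. Duhamel neural operator for learning phase-field dynamics. Preprint, 2026.
- S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning, 2023. arXiv:2304.13221.
- J. Li and J. Li. Exponential-Nemytskii neural operators: Learning field evolution across step sizes, 2026. arXiv:2610.39041.

## A Related work

**Learned integrators.** Huang et al. [2026] derive step restrictions for a splitting network on a linear test equation. Li and Li [2026] study how learned evolutions extrapolate across step sizes. Ainslie et al. [2026] relate the rollout stability of emulators to their Jacobian spectra. Lanthaler et al. [2023] prove universality with a single Fourier mode and unlimited width, which explains why Theorem 3 restricts the rank and not only the mode set.

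**Tools.** Deriving kernel decay from analyticity is standard [Benzi and Golub, 1999]. The proof of Proposition 1 is a Poisson–Jensen argument, like those behind the design trade-offs of feedback control [Freudenberg and Looze, 1985]. Its logarithm is the one that appears for fast decreasing polynomials [Ivanov and Totik, 1990]. The coupled equations in Section B.3 are a rational version of those in the scattering theory of orthogonal polynomials [Geronimo and Case, 1979]. What we add is the conservation law for arbitrary nonlinear forces, the matching constant for matrix symbols in any dimension, and the frame limits.

## B Derivations and proofs

**Notation.** We write $\|u\|_1=\sum_x|u(x)|$ and $\hat u(k)=\sum_xu(x)e^{-ik\cdot x}$, and set $p=\lfloor\theta^2\rfloor$. Two facts hold for $\theta\ge1$.

- The symbols of $\Phi$ and $\Phi L$ are bounded by $e^{C\theta}$ on a fixed complex neighbourhood of the real wavevectors. So their kernels on $\mathbb Z^d$ are bounded by $e^{C\theta-c|x|}$.
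- For real $z$ we have $\phi(z)=\int_0^\theta e^{tz}dt\ge e^{-|z|}$. So $\|\Phi^{-1}\|\le C$.

### B.1 One source

**Lemma 1.** Let $0\le a<1$, $\rho=a\rho_*$, and let $\theta$ be large. Let $b,w:\mathbb Z^d\to\mathbb C^Z$ be supported within distance $\rho$ of one site, and let $u=\Phi(Lb+w)$ on $\mathbb Z^d$. For real $k$ with $|k-k_0|\le1/\theta$,

$$|e(k)^*\hat u(k)|\le e^{-c\theta^{1-a}}\big(\|u\|_1+\|b\|_1+\|w\|_1\big).$$

*Proof.* Translate the site to the origin and scale so that the bracket equals $1$. Let $\nu=\nabla\lambda(k_0)/\sigma$. The simple eigenvalue $\lambda$ and its spectral projector $\Pi$ are holomorphic near $k_0$. For a small fixed $r$, define on $|t|\le r$

$$F(t)=e(k)^*(\Pi\hat u)(k+t\nu)=\phi\big(\lambda(k+t\nu)\big)\;e(k)^*\big[\Pi(L\hat b+\hat w)\big](k+t\nu).$$

We must bound $F(0)$. For real $t$ the projector is orthogonal, so the first expression gives $|F|\le1$ on $[-r,r]$. The second gives $|F(t)|\le e^{C\theta+\rho|\operatorname{Im}t|}$ on the disc.

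*The zeros.* We have $\lambda(k+t\nu)=\sigma t+O(1/\theta+|t|^2)$, and this function is real for real $t$. Put $y_j=2\pi j/(\sigma\theta)$. By the inverse function theorem there is a small fixed $r_1$ such that, for $0<y_j\le r_1$, the equation $\lambda(k+t\nu)=2\pi ij/\theta$ has a solution $t_j$ with

$$|t_j|\le r/2,\qquad |t_j-iy_j|\le\epsilon_j:=C(1/\theta+y_j^2).$$

These points are distinct, and $F(t_j)=F(\bar t_j)=0$.

Let $h=h_0\theta^{-a}$, where $h_0\le\min(r,r_1)/2$ will be fixed below. The constants $C$ do not depend on $h_0$. We use only the indices with $h\le y_j\le r_1$. Since $a<1$, for small $r_1$ and large $\theta$ we have $h\ge\max(y_1,1/\theta)$ and $\epsilon_j\le y_j/2$. Set

$$\mathcal B(t)=\prod_j\frac{t-t_j}{t-\bar t_j}.$$

*Dividing them out.* The function $F(t)e^{i\rho t}/\mathcal B(t)$ is holomorphic in the upper half-disc, and its modulus is at most $1$ on the diameter. On the semicircle, each of the $O(\theta)$ factors of $\mathcal B$ has modulus at least $1/3$, so the function is bounded by $e^{C\theta}$ there. The harmonic measure of the semicircle is $\frac2\pi\arg\frac{r+t}{r-t}$, which is at most $C\operatorname{Im}t$ for $|t|\le r/2$. The maximum principle gives, for such $t$,

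$$\log|F(t)|\le(\rho+C\theta)\operatorname{Im}t+\log|\mathcal B(t)|.\tag{4}$$

*The harmonic sum.* Let $|t|=h$ and $\operatorname{Im}t\ge0$. Then

$$\log\left|\frac{t-t_j}{t-\bar t_j}\right|=\frac12\log\left(1-\frac{4\operatorname{Im}t\,\operatorname{Im}t_j}{|t-\bar t_j|^2}\right)\le-\frac{2\operatorname{Im}t\,\operatorname{Im}t_j}{|t-\bar t_j|^2},$$

and

$$\frac{\operatorname{Im}t_j}{|t-\bar t_j|^2}\ge\frac{y_j-\epsilon_j}{(y_j+\epsilon_j+h)^2}\ge\frac1{y_j}-C\left(1+\frac h{y_j^2}\right).$$

Comparison with integrals gives

$$\sum_j\frac1{y_j}\ge\frac{\sigma\theta}{2\pi}\log\frac{r_1}{2h},\qquad \sum_j\left(1+\frac h{y_j^2}\right)\le C\theta .$$

Insert these bounds in (4), and argue in the same way in the lower half-disc. On the whole circle $|t|=h$ we obtain

$$\log|F(t)|\le|\operatorname{Im}t|\left(\rho+C\theta-\frac{\sigma\theta}{\pi}\log\frac1h\right)=|\operatorname{Im}t|\,\theta\left(C-\frac\sigma\pi\log\frac1{h_0}\right).$$

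Choose $h_0$ so that the last bracket is at most $-1$. Since $\log|F|$ is subharmonic, averaging over the circle gives $\log|F(0)|\le-\frac2\pi h_0\theta^{1-a}$. ∎

### B.2 Many sources

*Proof of Proposition 1.* Split $b=\sum_{x\in X}b_x$ and $w=\sum_{x\in X}w_x$ into the pieces near each $x$, and lift each pair to $\mathbb Z^d$. Then $u$ is the periodization of $\sum_xu_x$, where $u_x=\Phi(Lb_x+w_x)$.

Since $p$ is much larger than $\rho_*$ and $\theta$, the kernel bounds show that the $\ell^1$ mass of $u_x$ outside the ball of radius $p/3$ about $x$ is at most $\|b_x\|_1+\|w_x\|_1$. These balls embed disjointly in the torus. Hence

$$\sum_x\|u_x\|_1\le\|u\|_1+2\|b\|_1+2\|w\|_1 .$$

Sum Lemma 1 over $x$ and use $\|\cdot\|_1\le\sqrt N\|\cdot\|$. This gives

$$|\langle f_k,u\rangle|\le3e^{-c\theta^{1-a}}\big(\|u\|+\|b\|+\|w\|\big).$$

Finally, $w=\Phi^{-1}u-Lb$, so $\|w\|\le C(\|u\|+\|b\|)$. Decreasing $c$ absorbs the constants. ∎

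### B.3 The local inverse

*Proof of Proposition 2.* Fix $a'\in(1,a)$ with $\kappa<2(a'-1)$. Fix $\sigma<\sigma_1<\sigma_2$ with $a'\sigma_2<a\sigma$, and put $\tau=(a'/\pi)\theta\log\theta$.

*Step 1: a coordinate that sees only the band edge.* For small $\epsilon>0$, let $\chi(z)=\epsilon\arctan(z/\epsilon)$ on the strip $|\operatorname{Im}z|<\epsilon$. Since $\operatorname{Re}\chi'>0$ there, $\operatorname{Im}\chi(z)$ has the sign of $\operatorname{Im}z$. We claim that $\epsilon$ and $y_0>0$ can be fixed so that all eigenvalues of $L(k+iy)$, for real $k$ and $|y|\le y_0$, lie in

$$\Omega=\{z:\ |\operatorname{Re}z|<C,\ \ |\operatorname{Im}z|<\epsilon/2,\ \ |\operatorname{Im}\chi(z)|<\sigma_2y_0\}.$$

Indeed, if $L(k+iy)e=ze$ with $|e|=1$, then

$$\operatorname{Im}z=e^*(y\cdot\nabla L(k))e+O(|y|^2),\qquad |L(k)e|\le|z|+C|y|.$$

So $|\operatorname{Im}z|\le C_1|y|$ always. When $L(k)e=0$, the quadratic form equals $y\cdot\nabla\lambda(k)$. By compactness there is therefore an $\epsilon_1>0$ such that $|\operatorname{Im}z|\le\sigma_1|y|$ whenever $|\operatorname{Re}z|\le\epsilon_1$ and $y$ is small.

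On the real line $0<\chi'\le1$. Choose $\epsilon\le1$ so that $\chi'\le\sigma_1/C_1$ outside $[-\epsilon_1,\epsilon_1]$. Then $|\operatorname{Im}\chi(z)|\le\sigma_1|y|+O(|y|^2)$ in both cases, which proves the claim for small $y_0$.

These eigenvalues form a compact subset of $\Omega$ that does not depend on $\theta$. The Cauchy integral over a fixed contour gives, for every $B$ holomorphic on $\Omega$,

$$\|B(L(k+iy))\|\le C\sup_\Omega|B|\qquad(|y|\le y_0).\tag{5}$$

*Step 2: cancelling the poles.* Let $z_j=2\pi ij/\theta$ for $1\le j\le m:=\lfloor3\epsilon\theta/(8\pi)\rfloor$, and set

$$U(z)=e^{-i\tau\chi(z)}\prod_{j=1}^m\frac{z-z_j}{z+z_j},\qquad r_j=\frac1{U'(z_j)}.$$

Since $|U|=1$ on the real line, reflection shows that $U$ has residue $\bar r_j$ at $-z_j$. The inequality $\operatorname{artanh}x\ge x$ gives $|e^{-i\tau\chi(z_j)}|\ge e^{\tau|z_j|}=\theta^{2a'j}$. Evaluating the product,

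$$\frac{|r_j|}{|z_j|}\le\theta^{-2a'j}\frac{(m+j)!}{(m-j)!\,(j!)^2}\le\big(4m^2\theta^{-2a'}\big)^j .$$

As $2m\le\theta$, the sum $\eta=\sum_j|r_j|/|z_j|$ is at most $2\theta^{-2(a'-1)}$ for large $\theta$.

We look for a function of the form

$$W=1+V-UP,\qquad P(z)=\sum_j\frac{P_j}{z-z_j},\qquad V(z)=\sum_j\frac{V_j}{z+z_j}.$$

It vanishes at every $z_j$ and has no pole at any $-z_j$ exactly when

$$P_j=r_j\big(1+V(z_j)\big),\qquad V_j=\bar r_j\,P(-z_j).\tag{6}$$

Put $[P]=\sum_j|P_j|/|z_j|$, and define $[V]$ in the same way. Then $|P|\le[P]$ on the closed lower half-plane, and $|V|\le[V]$ on the closed upper half-plane. So the right-hand side of (6) is an $\eta$-contraction in the norm $\max([P],[V])$. For $\eta\le1/2$, its fixed point has $[P],[V]\le2\eta$. Hence $|W-1|\le4\eta$ on the real line. Define

$$B(z)=\frac{W(z)\,\overline{W(\bar z)}}{\phi(z)}.$$

The zeros of $\phi$ in $|\operatorname{Im}z|<3\epsilon/4$ are simple and lie among the $\pm z_j$, so $B$ is holomorphic in that strip. On the real line $B$ is real and $|\phi B-1|\le C\eta$.

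*Step 3: growth.* Consider $z$ within $2/\theta$ of $\Omega$, with $\operatorname{Im}z\ge0$ and at distance at least $1/\theta$ from all the $\pm z_j$. There $|1/\phi(z)|\le C$, and $P,V$ are at most $C\theta$ in modulus at both $z$ and $\bar z$. Also $|U(z)|\le e^{\tau\operatorname{Im}\chi(z)}$.

At $\bar z$, the exponential factor of $U$ has modulus at most $1$. The $l$-th smallest of the distances $|\bar z+z_j|$ is at least $l/\theta$. So $|U(\bar z)|\le C^m\theta^m/m!\le e^{C\theta}$.

These estimates bound $B$ outside the discs of radius $1/\theta$ about the $z_j$. The maximum principle extends the bound to the discs that meet $\Omega$, and reflection extends it to the lower half-plane. Thus

$$\sup_\Omega|B|\le e^{\tau\sigma_2y_0+C\theta}.$$

*Step 4: truncation.* By (5) and a shift of the contour, the kernel of the symbol $B(L(k))$ is bounded by $e^{C\theta+y_0(\tau\sigma_2-|x|)}$. It is real, because $L(-k)=\overline{L(k)}$ and $B$ is real on the real line. Let $Q$ be its restriction to $|x|\le a\rho_*$.

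Since $a\rho_*-\tau\sigma_2\ge c\theta\log\theta$, the restriction changes the symbol by at most $e^{-c\theta\log\theta}$. Therefore

$$\|I-\Phi Q\|\le C\eta+e^{C\theta-c\theta\log\theta}\le\theta^{-\kappa}.\qquad∎$$

### B.4 The true dynamics

*Proof of Proposition 3.* The largest absolute entry $s(t)$ of a solution satisfies $s'\le Cs+\mathcal N(s)\le C-cs^3$ almost everywhere. This bounds $s(t)$ for $t\ge1$, independently of $s(0)$.

Let $u$ be the difference of two solutions. Since $\mathcal N'$ is bounded above, $\partial_t|u(x)|\le|(Lu)(x)|+C|u(x)|$. For small $c$, the exponential decay of $\ell$ shows that $\omega_x=\sum_ye^{-2c|x-y|}|u(y)|$ satisfies $\omega_x'\le C\omega_x$. Hence

$$|S_\rho(v)(x)-S(v)(x)|\le e^{C\theta}\sum_{|y-x|>\rho}e^{-2c|x-y|}|v(y)|.$$

Young's inequality gives the claim. ∎

### B.5 Conservation and the threshold

**A colouring.** Cut $\mathbb Z/n\mathbb Z$ into arcs with lengths in $[p,2p)$. Colour each site by the offsets of its coordinates within their arcs. This uses at most $q=(2p)^d$ colours, and distinct sites of one colour are at distance at least $p$.

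*Proof of Theorem 1.* Change $v$ into $v'$ one colour at a time. All intermediate fields lie in $\mathcal V$. At each stage, let $b$ be the change in the input and $w$ the change in the force. They have the supports required in Proposition 1.

By (3), the change in $G-\mathrm{id}$ is $u=\Phi(Lb+w)$. We have $\|b\|\le2M\sqrt N$ and $\|u\|\le4M\sqrt N$, so $|A_k(u)|\le6Me^{-c\theta^{1-a}}$. Sum over the colours. The factor $6q$ is polynomial in $\theta$ and is absorbed by decreasing $c$. ∎

*Proof of Theorem 2(a).* The spectrum of $L(k)$ is even in $k$. If $2k_0\in2\pi\mathbb Z^d$, then $\lambda$ would be even about $k_0$, which contradicts $\sigma>0$. So $2k\notin2\pi\mathbb Z^d$ for every edge mode when $\theta$ is large.

Fix an edge mode and let $y(x)=\delta\operatorname{Re}(e^{ik\cdot x}e(k))$ with $\delta=3A_0$. Then

$$\|y\|^2=N\delta^2/2,\qquad \langle y,u\rangle=N\delta\operatorname{Re}A_k(u)\quad\text{for real }u .$$

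Let $\mathcal V$ consist of the fields with $v(x)=\pm y(x)$ at each site. They all have the same rms, so a force that also receives $\operatorname{rms}(v)$ is still local on $\mathcal V$. By Proposition 3, $\|S(v)\|\le\|y\|/2$ for every $v$. In particular,

$$\|S(y)-S(-y)\|\le\|y\|.\tag{7}$$

Suppose that $\|G(v)-S(v)\|<\|y\|/3$ throughout $\mathcal V$. Then $\|G(y)-G(-y)\|\le\frac53\|y\|$, so

$$\big\langle y,\ (G(y)-y)-(G(-y)+y)\big\rangle\le-\tfrac13\|y\|^2=-N\delta^2/6 .$$

Theorem 1 applies with $M=\delta$ and bounds the modulus of the left side by $N\delta^2e^{-c\theta^{1-a}}$. This is a contradiction for large $\theta$. So some $v\in\mathcal V$ has $\|G(v)-S(v)\|\ge\|y\|/3$. Since $\|v\|+\|S(v)\|\le\frac32\|y\|$, we get $\operatorname{err}(v)\ge2/9$. ∎

*Remark.* For lattice Allen–Cahn with $\mathcal N(v)=-v^3$, fix any $\delta\in(0,1)$ and use the fields $1\pm y(x)$. By the comparison principle, their trajectories converge uniformly to $1$. So the analogue of (7) holds once $\theta$ is large in terms of $\delta$. The same argument, with $M=A_0+2$, shows that every force of radius at most $a\rho_*$ has $\|G(v)-S(v)\|\ge\frac13\|v-1\|$ for one of these fields.

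*Proof of Theorem 2(b).* Choose $a_1\in(1,a)$ and $\kappa<\kappa_1<2(a_1-1)$. Let $Q$ be given by Proposition 2 for $a_1$ and $\kappa_1$. Let $L^\flat$ be $L$ with its kernel restricted to $|x|\le a\rho_*$, and put $\rho_1=(a-a_1)\rho_*$. The force

$$H(v)=Q\big(S_{\rho_1}(v)-v\big)-L^\flat v$$

is translation-equivariant and has radius at most $a\rho_*$. By (3),

$$G(v)-S(v)=\Phi(L-L^\flat)v+\Phi Q\big(S_{\rho_1}(v)-S(v)\big)-(I-\Phi Q)\big(S(v)-v\big).$$

The first two terms have norm at most $e^{C\theta-c\theta\log\theta}\|v\|$, by the decay of $\ell$, Proposition 3 and $\|\Phi Q\|\le2$. The third has norm at most $\theta^{-\kappa_1}(\|S(v)\|+\|v\|)$. ∎

### B.6 Low-rank corrections

*Proof of Theorem 3.* Let $\mathbf 1_i$ denote restriction to colour $i$. The hypothesis on $N$ provides at least $TqR+1$ edge modes. Choose exactly that many. For $y$ in their complex span, put $y_0=y$ and $y_j=J_jy_{j-1}$. The conditions

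$$K_j\mathbf 1_iy_{j-1}=0\qquad\text{for all }i,j$$

amount to at most $TqR$ linear equations. So some unit vector $y$ satisfies them.

For this $y$, put $b=\mathbf 1_iy_{j-1}$. Then $u=(J_j-I)b=\Phi(Lb+D_jb)$, with $\|b\|\le M$ and $\|u\|\le2M^2$. The edge modes are orthonormal, so Proposition 1 and Cauchy–Schwarz give

$$|\langle y,u\rangle|\le3M^2\sqrt{TqR+1}\;e^{-c\theta^{1-a}}.$$

The sum of these vectors $u$ over $i$ and $j$ is $y_T-y$. After absorbing the powers of $q$,

$$|\langle y,y_T\rangle-1|\le T^2M^2\sqrt{R+1}\;e^{-c\theta^{1-a}}.$$

A real matrix has the same norm on real and on complex vectors, so the claim follows. ∎

### B.7 Two growth times

**The idea in words.** To hold back the fastest mode, the force needs a slope below $-\lambda_{\max}$. To avoid overshooting on a neutral mode, it needs a slope above $-2/\theta$. Multiplication by a plane wave turns one mode into the other and commutes with every diagonal matrix. So letting the slope vary from site to site does not help.

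*Proof of Theorem 4(a).* Let $E=e^{\theta L}$ and $J_0=E+\Phi D$. The matrix $J_0$ is self-adjoint for the inner product $\langle\cdot,\Phi^{-1}\cdot\rangle$. Let $n_+$ count positive eigenvalues, and put

$$Y_+=\Phi^{-1}(E-g)+D,\qquad Y_-=-\Phi^{-1}(E+g)-D .$$

By Sylvester's law of inertia, $J_0$ has $n_+(Y_+)$ eigenvalues above $g$ and $n_+(Y_-)$ eigenvalues below $-g$.

Let $k_1$ maximize $L(k)$. Let $\xi$ be a grid wavevector nearest to $k_0-k_1$, and let $\mathcal M$ be multiplication by $e^{i\xi\cdot x}$. In $Y_++\mathcal M^*Y_-\mathcal M$ the matrix $D$ cancels. What remains is the Fourier multiplier

$$\frac{E(k)-g}{\Phi(k)}-\frac{E(k+\xi)+g}{\Phi(k+\xi)}.$$

At $g=1$, $k=k_1$ and $k+\xi=k_0$, it equals $\lambda_{\max}-2/\theta>0$. By continuity, for some $g>1$ and all large $n$, it is positive on a fixed ball about $k_1$. Since $n_+$ is subadditive, $n_+(Y_+)+n_+(Y_-)\ge cN$.

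So the eigenvectors of $J_0$ whose eigenvalues exceed $g$ in modulus span a space of dimension at least $cN$. If $jR<cN$, this space contains a vector $y\ne0$ with $KJ_0^iy=0$ for $0\le i<j$. Then $J^jy=J_0^jy$, which has grown by at least $g^j$ in the weighted norm. That norm is equivalent to $\|\cdot\|$, with constants depending only on $\ell$ and $\theta$. ∎

*Proof of Theorem 4(b).* Choose $s$ with $\lambda_{\max}<s<2/\theta$. The given equilibria take finitely many values, all nonzero. By Hermite interpolation, some polynomial $H$ has $H=\mathcal N$ and $H'=-s$ at these values, and $H(0)=H'(0)=0$.

By (3), each equilibrium is a fixed point. Its Jacobian is the multiplier $1-\phi(z)(s-z)$ at $z=L(k)$. This is less than $1$ because $s>z$. It is greater than $-1$ because

$$s<\frac2\theta\le z\coth\frac{\theta z}2=z+\frac2{\phi(z)}.\qquad∎$$

### B.8 The shifted filter

The operator $\Phi_\zeta=\phi(L-\zeta)$ is positive definite, so $\widetilde G(v)=v$ exactly when $Lv+\mathcal N(v)=0$. At such a point, continuity of $\zeta$ shows that the Jacobian is $I+\Phi_\zeta(L+\mathcal N'(v))$. At $v=0$ this is $e^{\theta L}$.

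The Jacobian is self-adjoint for $\langle\cdot,\Phi_\zeta^{-1}\cdot\rangle$. Its eigenvalues are below $1$ if $L+\mathcal N'(v)$ is negative definite. They are positive because

$$\Phi_\zeta^{-1}+L+\mathcal N'(v)\ \succeq\ \Phi_\zeta^{-1}+L-\zeta\ =\ \Phi_\zeta^{-1}e^{\theta(L-\zeta)}\ \succ\ 0 .$$

## C Limitations

Theorems 1–3 are asymptotic in $\theta$, and we have not computed where they take effect. They do not contradict the experiments of Ju et al., which use short frames and a network whose nonlocal part is large compared with the grid. We analyze the step (1) with the exact analytic symbol, not their ring-wise fit or their output clamp.

The error in Theorem 2(a) is a worst case over bounded inputs, not an average over noise-seeded trajectories. Theorem 2(b) constructs a local force but does not bound the size of a network that computes it. For forces with spectral layers, our results concern Jacobians. The constant $2$ in Theorem 4 is proved for scalar fields only.
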